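# Global Stability of Linear-Threshold Hierarchies Can Require Far More Timescale Separation Than Linear Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nozari and Cortés model selective attention by a hierarchy of linear-threshold networks, and give a layerwise spectral test that certifies the model in the limit of infinite timescale separation. We determine how far this limit can be relaxed. Consider $N$ layers of at most $n$ nodes that pass the test with a fixed margin $\delta\le 1/50$, where $n$ and $N$ exceed absolute constants. In the worst case, making every linear mode Hurwitz requires a ratio $\exp\Theta(nN)$ between the slowest and fastest time constants. At fixed $n$, global exponential stability for every constant input requires a ratio $\exp\Theta(N^2)$. The upper bounds hold for every positive margin and do not depend on the size of the weights. The lower bounds use weights of magnitude at most $2$ and cover every nonincreasing choice of time constants. The quadratic lower bound comes from a ladder of neurons that either transmits one signal or exponentially amplifies another. No equilibrium uses both functions, but an oscillation can alternate between them.

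## I. Introduction

Cortical areas operate more slowly as one moves up the sensory hierarchy. Hierarchical selective recruitment (HSR), proposed by Nozari and Cortés [1], [2], builds a theory of selective attention on this observation. Each layer is a linear-threshold network that follows an equilibrium set by the slower layer above it. The main hypothesis of the theory is checked by a recursive test [1, Thm IV.4], in which everything below a given layer is summarized by its largest static gain.

The guarantees of HSR concern the limit in which the ratios of consecutive time constants vanish. It is observed in [1] that ratios near $1/2$ often work in simulation. This raises the question of how much separation the test needs and, in particular, whether some fixed ratio suffices at every depth. We show that the answer differs for linear and for global stability.

### Literature Review

The test in [1] extends a contraction argument of Feng and Hadeler [3]. Its thalamocortical extension [4] and the survey [5] also state recruitment in the limit of infinite separation. The work [6] studies a different, single-parameter family of timescale limits.

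Stabilizing a matrix by widely separated time constants goes back to Fisher and Fuller [7]. For nonlinear systems with two timescales, explicit sufficient thresholds follow from composite Lyapunov functions [8] and from contraction theory [9]. These depend on Lipschitz constants or similar bounds on the interconnection, which the test in [1] does not control. Lemma IV.1 below is an entrywise version of this standard reasoning. We are not aware of earlier matching bounds on the separation required by the test.

Continuous piecewise-linear systems with Hurwitz pieces can be unstable [10]. Closest to our example, Sabău [11] recently refuted a conjecture of [2] with a three-node linear-threshold network whose modes are all Hurwitz and which has a periodic orbit. That network has one layer and fails the spectral test. Our networks pass it, and we quantify the separation needed to remove their oscillations.

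Two of our tools are classical. One is a lower bound on the norm of a product of polynomials, cf. [12]. The other is the use of omitted values of analytic functions to obstruct simultaneous stability, cf. [13].

### Statement of Contributions

Our three contributions concern networks that pass the test at every layer with margin $\delta>0$.

First, we show that consecutive ratios at most $(\delta/64)^{4n}$ make all linear modes Hurwitz at any depth. For $\delta\le1/2$, exponential dependence on the width $n$ is necessary.

Second, we show that a ratio at most $C^{-(N-i)}$ between layers $i$ and $i+1$ gives global exponential stability (GES), where $C$ depends only on $n$ and $\delta$.

Our third and main contribution is a lower bound for $\delta\le1/50$. We construct networks of bounded width and bounded weights in which GES for all constant inputs forces a constant fraction of the ratios to be exponentially small in $N$. Theorem V.4 collects the resulting matching bounds.

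*Notation.* Absolute values, maxima, and inequalities of vectors and matrices are entrywise. The spectral radius is $\rho(\cdot)$, and $\|\cdot\|$ is the maximum norm. We write $[\cdot]_0^m$ for projection onto $[0,m]$, and $a_\pm=\max\{\pm a,0\}$.

## II. Problem Statement

We consider the task-relevant part of the hierarchy in [1],

$$
\tau_i\dot x_i=-x_i+[W_{i,i-1}x_{i-1}+W_{i,i}x_i+W_{i,i+1}x_{i+1}+c_i]_0^{m_i},\qquad i=1,\dots,N. \tag{1}
$$

Layer $i$ has $n_i\le n$ nodes, and terms involving nonexistent layers or nodes are zero. The entries of $m_i$ lie in $(0,\infty]$, and all our results hold for every such choice. We assume $\tau_1\ge\dots\ge\tau_N>0$ and set $\epsilon_i=\tau_{i+1}/\tau_i$. The full weight matrix is $W$.

A *pattern* $\sigma$ labels each node active ($1$) or inactive ($0$). Let $\Sigma=\operatorname{diag}(\sigma)$, with blocks $\Sigma_i$. Starting from $i=N$, define

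$$
\begin{aligned}
\tilde W_i(\sigma)&=W_{i,i}+W_{i,i+1}F_{i+1}(\sigma)W_{i+1,i}, & F_i(\sigma)&=(I-\Sigma_i\tilde W_i(\sigma))^{-1}\Sigma_i,\\
M_i&=|W_{i,i}|+|W_{i,i+1}|\,\bar F_{i+1}\,|W_{i+1,i}|, & \bar F_i&=\max_\sigma|F_i(\sigma)|.
\end{aligned}
$$

Thus $F_i(\sigma)$ is the static gain from the input of layer $i$ to its state when the layers above it are removed. We say that $W$ *passes the test with margin* $\delta\in(0,1)$ if

$$
\rho(M_i)\le1-\delta,\qquad i=1,\dots,N. \tag{2}
$$

We denote this class by $\mathcal W(N,n,\delta)$. Apart from the margin, (2) is the condition that follows [1, Thm IV.4], including the top layer, with all affine pieces enumerated as in [1, Lemma IV.1].

We use two consequences of (2). First, $|\tilde W_i|\le M_i$, so the inverses above exist. Block elimination gives

$$
D(\sigma):=\det(I-\Sigma W)=\prod_{i=1}^N D_i(\sigma),\qquad \delta^{n_i}\le D_i(\sigma)\le2^{n_i}, \tag{3}
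$$

where $D_i=\det(I-\Sigma_i\tilde W_i)$ depends only on layers $i,\dots,N$.

Second, let $h_i(d)$ solve

$$
x=[W_{i,i}x+W_{i,i+1}h_{i+1}(W_{i+1,i}x+c_{i+1})+d]_0^{m_i}.
$$

By induction, the right side is entrywise $M_i$-Lipschitz in $x$, and hence a contraction in a weighted norm. So $h_i$ is single-valued, continuous, and piecewise affine with slopes among the $F_i(\sigma)$. As in [1, Sec. IV],

$$
|h_i(d)-h_i(d')|\le\bar F_i|d-d'|. \tag{4}
$$

The argument also applies when some nodes have the identity as their activation.

We call (1) *linearly stable* if every mode $\mathbf T^{-1}(-I+\Sigma W)$ is Hurwitz, where $\mathbf T=\operatorname{diag}(\tau_iI_{n_i})$. We call it *globally stable* if it is GES for every constant $c$. Global stability implies linear stability, because a suitable $c$ places the equilibrium in the interior of the switching region of any given mode.

Let $R_{\rm lin}(W)$ and $R_{\rm glob}(W)$ be the infima of $\tau_1/\tau_N$ over the time constants that achieve these two properties. Our problem is to find their worst-case growth over $\mathcal W(N,n,\delta)$.

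## III. Timescale Separation for Linear Stability

We begin with the linear modes, for which the required ratio does not depend on depth.

**Theorem III.1 *(A depth-independent ratio gives linear stability).*** Let $W\in\mathcal W(N,n,\delta)$. If $\epsilon_i\le\epsilon:=(\delta/64)^{4n}$ for all $i$, then (1) is linearly stable.

*Proof.* Fix $\sigma$ and $s$ with $\operatorname{Re}s\ge0$. For a node $a$ in layer $j$, let $\zeta_a=\sigma_a/(1+s\tau_j)$. Then $|\zeta_a|\le1$ and $|1-\zeta_a|\le1$. We must show that $D(\zeta)\ne0$.

Let $i$ be the largest index with $|s|\tau_i>\epsilon^{1/2}$, or $i=1$ if there is none. For $r\ge1$, we have $|\zeta_a|\le\epsilon^{r/2}$ in layer $i-r$, and $|\zeta_a-\sigma_a|\le\epsilon^{r/2}$ in layer $i+r$.

Let $\zeta^r$ equal $\zeta$ on the window of layers $|j-i|\le r$, zero on layers $j<i-r$, and $\sigma$ on layers $j>i+r$. Put $\Delta=\prod_{j>i}D_j(\sigma)$. Block elimination and (2) give $|D(\zeta^0)|\ge\delta^n\Delta$.

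For $r\ge1$, the window contains at most $3nr$ coordinates, and $D$ is affine in each of them. When they are all binary, (3) gives $0<D\le2^{3nr}\delta^{-nr}\Delta$. We pass from $\zeta^{r-1}$ to $\zeta^r$ by changing at most $2n$ coordinates, one at a time. Multiaffine interpolation bounds each partial derivative involved by $2^{6nr}\delta^{-nr}\Delta$. Therefore

$$
|D(\zeta)-D(\zeta^0)|\le2n\Delta\sum_{r\ge1}\epsilon^{r/2}(64/\delta)^{nr}\le4n(\delta/64)^n\Delta<\delta^n\Delta. \qquad\blacksquare
$$

The exponential dependence on width cannot be removed.

**Theorem III.2 *(Linear stability can require ratios exponentially small in the width).*** There is an absolute constant $C$ with the following property. For all $N\ge2$ and $k\ge1$, some $W\in\mathcal W(N,k+4,1/2)$ with weights in $[-1,1]$ is linearly stable only if $\epsilon_i\le C(4/5)^{k/2}$ for every $i$.

*Proof.* We construct a bilayer network and place a disjoint copy on each pair of consecutive layers. Disjoint unions preserve (2), since they make each $M_i$ block diagonal.

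The upper layer has nodes $p^+,p^-$, and the lower layer has nodes $\xi_0,\dots,\xi_{k+1}$. Define linear forms

$$
\psi_0=0,\qquad \psi_1=\xi_0,\qquad \psi_{j+1}=\xi_j-\psi_{j-1}.
$$

Node $\xi_0$ receives $p^++p^-$. Node $\xi_j$ receives $\psi_j+\psi_{j-1}$ for $1\le j\le k$. Node $\xi_{k+1}$ receives $\psi_{k+1}$, and $p^\pm$ receives $\pm\xi_{k+1}/4$.

The lower layer is acyclic. In the static equations of any pattern, $\psi_{j+1}$ equals $\psi_j$ or $-\psi_{j-1}$, so $|\xi_{k+1}|\le|\xi_0|$. Hence (2) holds with $\delta=1/2$.

Normalize the time constants to $1/\epsilon$ and $1$. Activate the whole lower layer and exactly one of $p^\pm$. These two modes have loop transfer functions $\pm\Lambda$, where

$$
\Lambda(s)=\frac{\zeta^2q_{k+1}}{4(1+s/\epsilon)},\qquad \zeta=\frac1{1+s},\qquad q_{j+1}=\zeta q_j-(1-\zeta)q_{j-1},
$$

with $q_0=0$ and $q_1=1$. If both modes are Hurwitz, then $\Lambda$ omits $\pm1$ on the right half-plane. Also $|\Lambda(1)|\le1$.

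Schottky's theorem [14, Ch. XII] states that holomorphic functions on a disc that omit two fixed values, and are uniformly bounded at the center, are uniformly bounded on each compact subset. After a conformal map, it bounds $|\Lambda(s_0)|$ by an absolute constant at $s_0=5/(1+4\sqrt{-1})$.

At $s_0$, the recurrence has characteristic roots $\lambda=\frac12+\sqrt{-1}$ and $\lambda'=(1-\lambda)/(1+\lambda)$. They satisfy $|\lambda|^2=5/4$ and $|\lambda'|<1$. Since $q_j=(\lambda^j-\lambda'^j)/(\lambda-\lambda')$ and $\epsilon\le1$, the value $|\Lambda(s_0)|$ is at least a positive absolute constant times $\epsilon(5/4)^{k/2}$. $\blacksquare$

## IV. Sufficient Separation for Global Stability

Define the reference $r_i=h_i(W_{i,i-1}x_{i-1}+c_i)$ and the recruitment error $e_i=x_i-r_i$. Set

$$
A_i=|W_{i,i+1}|,\qquad B_i=\bar F_{i+1}|W_{i+1,i}|.
$$

If $x^*$ is the equilibrium for the current input, then (4) gives

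$$
|(x_i-x_i^*)-e_i|\le B_{i-1}|x_{i-1}-x^*_{i-1}|. \tag{5}
$$

The next result allows time-varying inputs and identity activations, both of which we need in Section V.

**Lemma IV.1 *(Decay of recruitment errors).*** Assume (2). Let $\gamma\in(0,1/3)$ and positive vectors $v_i$ satisfy

$$
M_iv_i\le(1-3\gamma)v_i,\qquad A_iv_{i+1}\le\gamma v_i,\qquad 2\epsilon_iB_iv_i\le\gamma v_{i+1}. \tag{6}
$$

Suppose that, for each fixed $x_{i-1}$, the variation of $c(t)$ moves $r_i$ at entrywise speed at most $\gamma\mu v_i/\tau_i$, where $\mu\ge0$. Then $V=\max_{i,a}|e_{i,a}|/v_{i,a}$ satisfies

$$
V(t)\le\mu+(V(0)-\mu)_+\,e^{-\gamma t/\tau_1}.
$$

*Proof.* Subtracting the fixed-point equation for $r_i$ from (1) gives

$$
|\tau_i\dot x_i+e_i|\le M_i|e_i|+A_i|e_{i+1}|\le(1-2\gamma)Vv_i.
$$

In particular, $\tau_i|\dot x_i|\le2Vv_i$. By (4) and (6), $\tau_i|\dot r_i|\le\gamma(V+\mu)v_i$ almost everywhere. Hence

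$$
|\tau_i\dot e_i+e_i|\le\big((1-\gamma)V+\gamma\mu\big)v_i.
$$

Evaluating at a maximizing coordinate gives $\dot V\le-\gamma(V-\mu)/\tau_1$ at almost every time with $V>\mu$. $\blacksquare$

To construct the $v_i$, we must compare products of gains attained in different patterns with a gain attained in a single pattern. The following comparison is proved in Appendix A.

**Lemma IV.2 *(Products of maximal gains).*** Let $W\in\mathcal W(N,n,\delta)$ and $S_i=\sum_{t\ge0}\big(M_i/(1-\delta/2)\big)^t$. There is $C_1=C_1(n,\delta)$ such that $S_i\bar F_i\le C_1^{N-i+1}\bar F_i$ for all $i$. $\square$

**Theorem IV.3 *(Global stability at finite separation).*** There is $C=C(n,\delta)>1$ such that every $W\in\mathcal W(N,n,\delta)$ is globally stable whenever $\epsilon_i\le C^{-(N-i)}$ for all $i$.

*Proof.* Let $\gamma=\delta/6$ and define

$$
v_1=S_1\mathbf 1,\qquad v_{i+1}=S_{i+1}\Big(\frac{2\epsilon_i}{\gamma}B_iv_i+\theta_i\mathbf 1\Big),\qquad\theta_i>0.
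$$

The first and third inequalities in (6) hold because $M_iS_i\le(1-3\gamma)S_i$ and $S_i\ge I$. Lemma IV.2 gives $A_iS_{i+1}B_i\le C_1^{N-i}M_i$, so

$$
A_iv_{i+1}\le\frac{2\epsilon_i}{\gamma}C_1^{N-i}v_i+\theta_iA_iS_{i+1}\mathbf 1.
$$

This is at most $\gamma v_i$ if $\epsilon_i\le\gamma^2/(4C_1^{N-i})$ and $\theta_i$ is small enough. Lemma IV.1 with $\mu=0$ shows that $V$ decays exponentially. By (5), $V$ and $\|x-x^*\|$ bound each other up to constant factors, which proves GES. $\blacksquare$

## V. Necessary Separation for Global Stability

We now show that the dependence on depth in Theorem IV.3 is unavoidable when $\delta\le1/50$.

### A. Network Structure

Fix an even $L\ge2$, and set

$$
J=2L+1,\qquad N=3L+1,\qquad g=\tfrac{24}{25},\qquad \eta=\tfrac1{50}.
$$

Each layer $j$ of the network $W^L$ has nodes $u_j,y_j,b_j,w_j$. Layers $j<J$ have a fifth node, called $p_j$ for odd $j$ and $z_j$ for even $j$. The weights are specified by the net input of each node, excluding $c$:

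| Node | Layers | Net input |
|---|---|---|
| $p_j$ | odd $j<J$ | $y_{j+1}$ |
| $z_j$ | even $j<J$ | $w_{j+1}$ |
| $b_j$ | all $j$ | $b_{j-1}-gz_j$ |
| $w_j$ | $j<N$ | $w_{j+1}-z_j$ |
| $u_j$ | $j\le J$ | $u_{j-1}+\eta p_{j-1}$ |
| $y_j$ | $j<J$ | $y_{j+1}-p_j$ |
| $u_j$ | $j>J$ | $y_j-u_{j-1}$ |
| $y_j$ | $J\le j<N$ | $\frac54y_{j+1}-\frac14(u_j+u_{j+1})$ |
| $y_j$ | $j=N$ | $b_N$ |
| $w_j$ | $j=N$ | $2u_N-y_N$ |

The signals $u,b$ travel down the hierarchy, and $y,w$ travel up. We call layers $J,\dots,N$ the *ladder*. When its $u$-nodes are active, it transmits $u$ and does not amplify $y$. When they are inactive, it blocks $u$ and amplifies $y$ by $(5/4)^L$. The nodes $p_j,z_j$ allow many different layers to close feedback loops around the same ladder.

### B. Verification of the Test

**Lemma V.1 *(The network passes the test).*** $W^L\in\mathcal W(3L+1,5,1/50)$.

*Proof.* We proceed upward from layer $N$, where $M_N$ is nilpotent. All computations use the static linear equations of an arbitrary pattern: an active node equals its net input, and an inactive node is zero.

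*Runs of active nodes.* Let $J\le a\le k$, and suppose $u_{a+1},\dots,u_k$ are active. For $a<l\le k$, we have $u_l+u_{l-1}=y_l$, so the net input of $y_{l-1}$ is $y_l$. Along the run, the sequence $y_k,y_{k-1},\dots$ is therefore constant until its first inactive node, and zero from there on. Taking an alternating sum gives

$$
u_k=\chi y_k+(-1)^{k-a}u_a,\qquad\chi\in\{0,1\}. \tag{7}
$$

*Ladder layers.* Let $J\le j<N$, prescribe $u_j$, and let the $b$-nodes be zero. We claim that $y_{j+1}$ and the net input of $y_j$ both have magnitude at most $|u_j|/4$.

Take $k\ge j$ maximal with $u_{j+1},\dots,u_k$ active. If $k=N$, both quantities vanish. Otherwise the layers below $k$ receive no forcing. They pass the test by induction, so their states vanish, and the net input of $y_k$ is $-u_k/4$. This settles the case $k=j$. If $k>j$, then either $y_k=0$, or $(4+\chi)y_k=\pm u_j$ by (7). Both quantities lie in $\{0,y_k\}$, which proves the claim.

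It follows that $|u_{j+1}|\le\frac54|u_j|$. In the graph of $M_j$, the node $b_j$ is a source and $w_j$ is a sink. The block on $(u_j,y_j)$ is at most

$$
\bar M=\begin{bmatrix}0&1\\7/8&0\end{bmatrix},\qquad\text{since}\quad \tfrac14+\tfrac54\cdot\tfrac14+\tfrac14\cdot\tfrac54=\tfrac78. \tag{8}
$$

Thus $\rho(M_j)\le\sqrt{7/8}$.

*The ladder as a whole.* For a fixed pattern, write

$$
w_J=\alpha_{wu}u_J+\alpha_{wb}b_J,\qquad y_J=\alpha_{yu}u_J+\alpha_{yb}b_J.
$$

The claim above gives $|\alpha_{yu}|\le1/4$. Applying (7) to the maximal run ending at $N$ gives $|\alpha_{wb}|\le|2\chi-1|=1$. It also shows that $\alpha_{wu}\ne0$ requires all of $u_{J+1},\dots,u_N$ to be active. If in addition $\alpha_{yb}\ne0$, then every $y$-node of the ladder equals $b_J$, and $\chi=0$ because $L$ is even. Hence

$$
\alpha_{wu}\alpha_{yb}=0\qquad\text{or}\qquad (w_J,y_J)=(2u_J-b_J,\ b_J). \tag{9}
$$

*Upper layers.* An active $p_k$ forces $y_k=0$, so all $y$- and $p$-nodes above it vanish. An active $z_k$ does the same to the $w$- and $z$-nodes. In particular, at most one $p$-node and one $z$-node are nonzero.

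For odd $j<J$, the only possible cycle of $M_j$ is a self-loop at $p_j$. Its weight is $\eta$ times the maximal response of $y_{j+1}$ to a unit input at $u_{j+1}$, computed in layers $j+1,\dots,N$. This response vanishes if a $p$-node in those layers is active. Otherwise

$$
u_J\in\{0,1\},\qquad y_{j+1}\in\{0,y_J\},\qquad b_J\in\{0,-gw_J\}.
$$

By (9), the response has magnitude at most $\max\{1/4,\,2g/(1-g)\}=48$. Thus $\rho(M_j)\le48/50$.

For even $j<J$, the only possible cycle is $z_j\to b_j\to z_j$. Its weight is $g$ times the maximal response of $w_{j+1}$ to a unit input at $b_{j+1}$. This response vanishes if a deeper $z$-node is active. Otherwise

$$
b_J\in\{0,1\},\qquad w_{j+1}\in\{0,w_J\},\qquad u_J\in\{0,\eta y_J\}.
$$

By (9), the response is $0$, $\alpha_{wb}$, or $2\eta-1$. Thus $\rho(M_j)\le\sqrt g<49/50$. $\blacksquare$

### C. Persistent Oscillations

Two consecutive upper layers, together with the ladder, will approximate the following system in $X=(p,u,z,b,f)$:

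$$
\begin{aligned}
\dot p&=K-f, & \dot z&=-z+2\min\{u_+,b_+\}-b,\\
\dot u&=p-u, & \dot b&=-b-gz+1-g,\\
\dot f&=-f+Hb_-.
\end{aligned} \tag{10}
$$

A rapid rise of $u$ makes $b$ undershoot zero. The undershoot is amplified and resets $u$, after which $b$ recovers and the cycle repeats. The following statement is proved in Appendix A.

**Lemma V.2 *(A robust oscillation).*** There are constants $K,\nu,\Xi>0$ and $H_0\ge1$ with the following property. Let $H\in[H_0,2H_0]$, and add to (10) a continuous disturbance of norm at most $\nu$ on an interval $[0,t_*)$. The solution from $X_0=(K,0,-1,1,0)$ satisfies $\|X\|\le\Xi$ on this interval. If $t_*=\infty$, then $b(t)$ does not converge. $\square$

**Theorem V.3 *(Oscillation unless the ratios are exponentially small in the depth).*** There are absolute constants $\epsilon_*,C_*>0$ with the following property. Consider $W^L$ with $\epsilon_j\le\epsilon_*$ for all $j$. If

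$$
\epsilon_i\ge C_*(4/5)^L\qquad\text{for some odd }i<L,
$$

then, for some constant input, (1) has a bounded trajectory that does not converge.

*Proof.* Take $C_*=H_0/\eta$, normalize $\tau_{i+1}=1$, and write $\epsilon=\epsilon_i$. Let $\ell$ be the least even integer such that

$$
H:=\epsilon\eta G\ge H_0,\qquad G=(5/4)^\ell.
$$

Then $2\le\ell\le L$ and $H\le2H_0$. Below, $\epsilon_*\le1/2$, and $C$ and the constants in $O(\cdot)$ are independent of $L$, $i$, $\epsilon_*$, and the time constants.

*(i) An auxiliary system.* We first change the activations, and undo this change in step (v).

- Hold at zero all nodes of layers $1,\dots,i$ and all $p$- and $z$-nodes, with the exception of $p_i$ and $z_{i+1}$.
- Give $u_J$ and $u_{N-\ell+1},\dots,u_N$ the activation $(\cdot)_+$.
- Give every other node the identity activation.

Apply the constant input $K/(\epsilon\eta)$ at $p_i$, the input $1-g$ at $b_{i+1}$, and zero elsewhere. Then

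$$
X=(p,u,z,b,f):=(\eta p_i,\ u_{i+1},\ z_{i+1},\ b_{i+1},\ -\epsilon\eta y_{i+1})
$$

satisfies (10) with disturbances in the $p$-, $z$-, and $f$-equations. These are, respectively,

$$
-\epsilon p,\qquad w_{i+2}-\big(2\min\{u_+,b_+\}-b\big),\qquad -\epsilon\eta y_{i+2}-Hb_-. \tag{11}
$$

*(ii) Static response.* Freeze $(u,b)$ and put $k=N-\ell$. The lower layers have a unique equilibrium, with $u_J=u_+$ and $y_N=b$. Direct substitution verifies the following description of it.

If $b<0$, then $u_j=0$ and $y_j=(5/4)^{N-j}b$ for $j>k$. If $b\ge0$, then $y_j=b$ for $j>k$, and $u_{k+1},u_{k+2},\dots$ alternate between $(b-u_+)_+$ and $\min\{u_+,b\}$. In both cases $y_J=\dots=y_k$, and $u_k=u_+$ because $k-J$ is even. The equilibrium values of $w_{i+2}$ and $y_{i+2}$ are therefore

$$
\bar w=2\min\{u_+,b_+\}-b,\qquad \bar y=-Gb_-+\tfrac54b_+-\tfrac14\max\{u_+,b_+\}. \tag{12}
$$

*(iii) Dynamic response.* Start at $X(0)=X_0$, with $w_{i+1}(0)=0$ and the lower layers at the corresponding equilibrium. Consider an initial time interval on which $\|X\|\le\Xi+1$. On this interval, $u$ and $b$ are $O(1)$-Lipschitz in time.

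We use an elementary fact about a lag $\tau\dot\xi=-\xi+a(t)$. If $|a-\bar a|\le E$, the signal $\bar a$ is $\lambda$-Lipschitz, and $\xi(0)=\bar a(0)$, then

$$
|\xi-\bar a|\le E+\tau\lambda. \tag{13}
$$

When $E=0$, this also shows that $\xi$ is $\lambda$-Lipschitz. Since $\sum_{j\ge i+2}\tau_j\le2\epsilon_*$, the signals $u_J$ and $b_N$ are $O(1)$-Lipschitz and lie within $O(\epsilon_*)$ of $u_+$ and $b$.

Now regard the nodes $(u_j,y_j)$, $J<j\le N$, as a hierarchy of width two with inputs $u_J(t)$ and $b_N(t)$. By (8), its matrices satisfy $M_j\le\bar M$ and $\bar F_j\le(I-\bar M)^{-1}$. Its matrices $A_j,B_j$ are thus $O(1)$. Take

$$
\gamma=\tfrac1{48},\qquad v_j=\theta^{j-J}(16,15)^T.
$$

The first inequality in (6) holds by direct calculation. The second holds for a small absolute $\theta>0$. The third then holds if $\epsilon_*$ is small.

The slopes of $h_j$ with respect to the input of layer $N$ are products $F_jW_{j,j+1}F_{j+1}\cdots W_{N-1,N}F_N$, which have norm at most $C^L$. The input $u_J$ enters only the top reference, with slope $O(1)$. After enlarging $C$, Lemma IV.1 applies with $V(0)=0$ and $\mu\le C^L\tau_J$. By (5), and enlarging $C$ again, these nodes stay within $C^L\tau_J$ of their equilibrium for the current $(u_J,b_N)$.

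Since $J-i-1\ge L+1$, we have $\tau_J\le\epsilon_*^{L+1}$. This distance is therefore at most $\epsilon_*$ once $\epsilon_*\le1/C$.

The functions $\bar w$ and $\bar y$ in (12) have Lipschitz constants $O(1)$ and $O(G)$. So the net inputs of $w_N$ and $y_J$ are within $O(\epsilon_*)$ of $\bar w(u,b)$ and $O(G\epsilon_*)$ of $\bar y(u,b)$. Applying (13) along the two upward chains gives

$$
w_{i+2}=\bar w(u,b)+O(\epsilon_*),\qquad y_{i+2}=\bar y(u,b)+O(G\epsilon_*).
$$

*(iv) Closing the estimate.* We have $\epsilon\eta G=H\le2H_0$ and $-\epsilon\eta\bar y=Hb_-+O(\epsilon)$. All the disturbances in (11) are therefore $O(\epsilon_*)$. Fix $\epsilon_*$ so that they are at most $\nu$.

Lemma V.2 now improves the bound $\|X\|\le\Xi+1$ to $\|X\|\le\Xi$. By continuity, the estimates hold for all time. The whole auxiliary trajectory is thus bounded, and $b$ does not converge.

*(v) Restoring the activations.* Let $\xi(t)$ be the auxiliary trajectory and $c'$ its input. Let $o$ equal a large constant on the nodes with identity activation, and zero elsewhere. Put $x=\xi+o$. Take $c$ sufficiently negative on the nodes held at zero, and $c=c'+o-Wo$ on the others.

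Because $\xi$ is bounded, the nodes with identity activation now have positive states and positive total inputs at all times. The total inputs of the rectifying nodes are unchanged. Hence $x$ solves (1) without upper saturation. Multiplying $x$ and $c$ by a small positive constant keeps all states and total inputs below any prescribed $m$. $\blacksquare$

We can now answer the question of Section II.

**Theorem V.4 *(Worst-case range of timescales).*** There are absolute constants $a,n_0,N_0>0$ such that, for $0<\delta\le1/50$, $n\ge n_0$, and $N\ge N_0$,

$$
\begin{aligned}
a\,nN&\le\sup_{W\in\mathcal W(N,n,\delta)}\log R_{\rm lin}(W)\le4nN\log(64/\delta),\\
a\,N^2&\le\sup_{W\in\mathcal W(N,n,\delta)}\log R_{\rm glob}(W)\le C(n,\delta)\,N^2.
\end{aligned}
$$

Both lower bounds hold already for networks with weights in $[-2,2]$.

*Proof.* The first line follows from Theorem III.1 and from Theorem III.2 with $k=n-4$. The second upper bound follows from Theorem IV.3.

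For the remaining bound, let $L$ be the largest even integer with $3L+1\le N$. Take the disjoint union of $W^L$ and the $N$-layer network of Theorem III.2. Choose $k$ to be an absolute constant so large that linear stability forces $\epsilon_j\le\epsilon_*$ for all $j$. The union belongs to $\mathcal W(N,k+9,1/50)$.

If the union is globally stable, then it is linearly stable, so $\epsilon_j\le\epsilon_*$ for all $j$. Theorem V.3 then forces $\epsilon_i<C_*(4/5)^L$ for each of the $L/2$ odd indices $i<L$. Therefore

$$
\log(\tau_1/\tau_N)\ge\tfrac L2\big(L\log\tfrac54-\log C_*\big).\qquad\blacksquare
$$

**Remark V.5 *(Consequences for HSR).*** Fix any common ratio $\epsilon\le\min\{\epsilon_*,3200^{-20}\}$. For all large $L$, the width-five network $W^L$ passes the test and has only Hurwitz modes, yet it oscillates under some constant input. By (5), its recruitment errors do not tend to zero. This is consistent with [1, Thm IV.3], where the network is fixed before the limit is taken. Our bounds are asymptotic and our networks do not obey Dale's law, so they do not bear on the three-layer case study in [1]. $\square$

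## VI. Conclusions and Future Work

We have determined the worst-case timescale separation required by the layerwise test of HSR, for margins up to $1/50$ and sufficiently large fixed width. The logarithm of the required range grows linearly with depth for linear stability, and quadratically for global stability. The gap arises because a trajectory can combine gains from patterns that no equilibrium combines.

We have not computed $\epsilon_*$, $n_0$, or $N_0$. The optimal dependence of the global bound on width remains open. So does the question of whether the quadratic exponent persists for large margins, since our oscillation relies on a fast loop with gain close to one.

## Appendix A: Additional Proofs

*Proof of Lemma IV.2.* Remove the layers above $i$, and let $q\le n(N-i+1)$ be the number of remaining nodes. For this network and $\sigma\in[0,1]^q$, set $F=(I-\Sigma W)^{-1}\Sigma$. Let $\mathcal F$ be the maximum of $|F|$ over binary $\sigma$. Its $(i,i)$ block is $\bar F_i$. Deactivating layer $i$ shows that its $(i+1,i+1)$ block is at least $\bar F_{i+1}$.

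The functions $D$ and $DF_{ab}$ are multiaffine in $\sigma$. By (3), on the whole cube,

$$
\delta^q\le D\le2^q,\qquad |DF_{ab}|\le2^q\mathcal F_{ab}.
$$

Suppose $\sigma_k=1$, and let $D^0,F^0$ be the result of resetting $\sigma_k$ to $0$. Cramer's rule gives $F_{kk}=D^0/D$. Deactivating node $k$ is equivalent to adding the input at $k$ that makes its state zero. Hence $F^0_{ab}=F_{ab}-F_{ak}F_{kb}/F_{kk}$, and

$$
|DF_{ak}\cdot DF_{kb}|=DD^0\,|F_{ab}-F^0_{ab}|\le2\cdot4^q\mathcal F_{ab}. \tag{14}
$$

Assume $\mathcal F_{ak}\mathcal F_{kb}>0$, and choose a maximizing pattern for each factor. Both have $\sigma_k=1$. On the segment joining them, $DF_{ak}$ and $DF_{kb}$ are polynomials of degree at most $q$ in a parameter in $[0,1]$. Their maximum moduli are at least $\delta^q\mathcal F_{ak}$ and $\delta^q\mathcal F_{kb}$.

Consider the $2q+1$ points $j/(2q)$, $0\le j\le2q$. For any $q+1$ of them, the moduli of the Lagrange basis polynomials on $[0,1]$ sum to at most

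$$
\sum_{j=0}^q\frac{(2q)^q}{j!\,(q-j)!}=\frac{(4q)^q}{q!}\le11^q.
$$

So each of our two polynomials has modulus below $11^{-q}$ times its maximum at no more than $q$ of these points. At some point, neither does. Evaluating (14) there gives

$$
\mathcal F_{ak}\mathcal F_{kb}\le2(22/\delta)^{2q}\mathcal F_{ab}.
$$

Thus $\mathcal F^2\le\kappa\mathcal F$, where $\kappa=2q(22/\delta)^{2q}$.

Next, $|W|\le\kappa\mathcal F$. Indeed, activating only $a$ and $b\ne a$ gives $W_{ab}=DF_{ab}$. Activating only $a$ gives $DF_{aa}=1$, which exceeds $|W_{aa}|$ by (2). It follows that

$$
M_i\le(\kappa+\kappa^4)\bar F_i,\qquad \bar F_i^2\le\kappa\bar F_i.
$$

So $Q=M_i/(1-\delta/2)$ satisfies $Q\bar F_i\le4\kappa^5\bar F_i$.

Finally, $(Q^t)_{aa}\le\rho(Q)^t\le(1-\delta/2)^t$. The closed walks at any node of the graph of $Q$ therefore have total weight at most $2/\delta$. Every walk is a simple path with a closed walk inserted at each vertex, so $S_i\le(2/\delta)^n\sum_{t<n}Q^t$. We conclude that

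$$
S_i\bar F_i\le n(8\kappa^5/\delta)^n\bar F_i\le C_1^{N-i+1}\bar F_i.\qquad\blacksquare
$$

*Proof of Lemma V.2.* We first study (10) without disturbance. Eliminating $z$ gives

$$
\ddot b+2\dot b+(1-g)(b-1)+2g\min\{u_+,b_+\}=0. \tag{15}
$$

At $X_0$, we have $b=1$ and $\dot b=0$.

*(i) Undershoot.* If $u$ is replaced by $+\infty$, then until its first zero the solution of (15) is

$$
b(t)=\tfrac1{49}+\tfrac{48}{49}e^{-t}\big(\cos\omega t+\omega^{-1}\sin\omega t\big),\qquad\omega=\sqrt g.
$$

This expression has negative derivative on $(0,\pi/\omega)$. It is negative at $\pi/\omega$, because $\pi/\omega<3.3<\log48$. So $b$ crosses zero transversally before time $3.3$.

In (10), the solution from $X_0$ has $u=Kt$ until the first zero of $b$. On $[0,4]$, the solutions of (15) with $u=Kt$ are bounded uniformly in $K$, so $\min\{Kt,b_+\}=b_+$ outside an interval of length $O(1/K)$. By Grönwall's inequality, they converge in $C^1[0,4]$ to the solution for $u=+\infty$. Fix $K$ so large that the transversal crossing persists.

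By continuous dependence, there is a closed ball $\mathcal B$ about $X_0$, of radius $r\in(0,1/4]$, with the following property. From every point of $\mathcal B$, the first zero $t_1$ of $b$ satisfies $t_1\le4$, and $\dot b(t_1)$ lies in a fixed compact subset of $(-\infty,0)$. These choices do not depend on $H$, since $b_-=0$ up to time $t_1$.

*(ii) Return.* For $t\ge t_1$, let $\beta$ solve (15) without its last term, with the initial data of $b$ at $t_1$. The characteristic roots $-1\pm\sqrt g$ are real and negative. Hence $\dot\beta$ has at most one zero, and $(\beta,\dot\beta)\to(1,0)$ exponentially. It follows that $\beta$ is negative on an interval $(t_1,t_2)$ and positive afterwards. We have $b=\beta$ on $[t_1,t_2]$, and beyond $t_2$ for as long as $u\le0$.

During this time, linearity of the $(p,u,f)$-equations gives

$$
u=\bar u-H\phi,\qquad \phi(t_1)=0,\qquad \dot\phi(t)=\int_{t_1}^t(t-t')e^{-(t-t')}\beta_-(t')\,dt'.
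$$

Here $\bar u$ is the solution for $H=0$. The difference $\bar u-Kt$ is bounded, and $\dot{\bar u}\to K$ and $\dot\phi\to0$ exponentially. By compactness, these statements are uniform over $\mathcal B$, the time $t_2$ is uniformly bounded, and there are constants with $0<a_1\le\phi(t)\le a_2$ for $t\ge t_2$.

For large $H$, therefore, $u(t_2)<0$, and the next zero $T$ of $u$ satisfies

$$
a_1H-O(1)\le KT\le a_2H+O(1).
$$

At time $T$, we have $u=0$, $p=\dot{\bar u}(T)-H\dot\phi(T)$, and $f=O(He^{-T})$. Also $(z,b)$ is exponentially close, in $T$, to $(-1,1)$. Hence $X(T)\to X_0$ as $H\to\infty$, uniformly over $\mathcal B$. Choose $H_0\ge1$ so that $T\ge4$ and $\|X(T)-X_0\|\le r/2$ for all $H\ge H_0$.

*(iii) Disturbances.* For $H\in[H_0,2H_0]$, the return times and the global Lipschitz constants of (10) are uniformly bounded. By Grönwall's inequality, there is $\nu>0$ such that any disturbance of norm at most $\nu$ displaces a solution starting in $\mathcal B$ by at most $r/2$ up to its return time $T$.

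The disturbed solution thus satisfies $b(t_1)\le1/8$, and is back in $\mathcal B$ at time $T$, where $b\ge3/4$. Repeating the argument gives a uniform bound $\Xi$. If $t_*=\infty$, it also gives $\liminf b\le1/8$ and $\limsup b\ge3/4$. $\blacksquare$
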